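# Maxi-Mix-Mini-Com Policy Iteration Can Collapse from Random Starts with Any Polynomial Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Maxi-mix-mini-com policy iteration learns behavioral tokens by raising the entropy of a mixture policy while penalizing, with weight $\alpha\in(0,1)$, the entropy of its $K$ components. In a tabular MDP with at most $N$ actions per state, $K=N$ components can represent an optimal bank with one token per action. The iteration is known to improve monotonically and to keep distinct components distinct at every finite step. We determine what it guarantees in the limit. From every positive initialization it attains at least a fraction $1-\alpha$ of the optimal value, which a single component already does. We prove that this fraction cannot be improved, even with uniformly random starts and polynomially many components. For fixed $\alpha$, fixed $b\ge1$ and large $N$, we construct a deterministic MDP with $O(\log\log N)$ states and effective horizon $O((\log\log N)^2)$. For each $N\le K\le N^b$, with probability at least $1-5N^{-b}$, all but polylogarithmically many components at the start state collapse onto a bounded number of actions that lead to termination, and the value there is $1-\alpha+o(1)$ times the optimum. The value bound persists up to $K=N^{c\log\log N}$. Conversely, $N^{C(\log\log N)^2}$ random components reach the global optimum with high probability in every MDP with polynomially many states; $c$ and $C$ depend on $\alpha$. Finally, an explicit initialization with one component per action always reaches it.

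## 1 Introduction

A bank of behavioral tokens is useful only if its tokens do different things. The maxi-mix-mini-com framework (Anonymous, 2027) seeks such a bank by making a mixture policy broad and its components narrow. Its main theoretical contribution is a tabular iteration in the style of Blahut (1972) and Arimoto (1972). We study *token collapse* in this iteration: how many components remain useful in the limit, and how much value is lost when few do.

Previous work gives grounds for optimism. Anonymous (2027) proves that, with at least as many components as actions, some optimal bank has a deterministic token for every action. That paper also proves that the value increases monotonically and that the differences between the components' log-preferences grow geometrically. It observes that the limit might be suboptimal or contain duplicates, but does not quantify either possibility. One might expect bad limits to require special starting points, or to disappear once spare components are added. For well-separated Gaussian mixtures, a logarithmic factor of spare components is enough (Dasgupta & Schulman, 2007; Zhou et al., 2025).

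Here, we show that both expectations fail. The cause is the same geometric sharpening that keeps components distinct. With $N$ actions, it nearly fixes each component's ranking of the actions within $O(\log\log N)$ iterations, whatever the number of components. By then, value information has travelled only $O(\log\log N)$ steps through the environment. A few actions that look good over this short range can therefore capture almost the whole bank permanently.

We first prove that the iteration always attains a fraction $1-\alpha$ of the optimum (Sec. 2). Our main result shows that this is tight for uniformly random starts, for large $N$ and discounts near one, with up to $N^{c\log\log N}$ components (Sec. 3). We then show that $N^{C(\log\log N)^2}$ random components suffice for exact optimality, and that $N$ suitably initialized components do as well (Sec. 4). Thus, in the worst case, uniformly random initialization needs a number of components that is superpolynomial, but only slightly so.

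## 2 The Iteration and Its Universal Guarantee

We consider a finite MDP $(\mathcal S,\mathcal A,p,\gamma)$ with $\gamma<1$ and $|\mathcal A(s)|\le N$. A terminal state is absorbing and has one action. We fix $0<\alpha<1$ and write $\beta=1/(1-\alpha)$. Logarithms are natural, constants may depend on $\alpha$, and the state argument is omitted when it is clear.

Components $\pi_1,\dots,\pi_K$ with weights $w_k$ define a mixture, responsibilities and an intrinsic reward:

$$\pi_m=\sum_k w_k\pi_k,\qquad r_k(a)=\frac{w_k\pi_k(a)}{\pi_m(a)},\qquad R=\mathcal H(\pi_m)-\alpha\sum_k w_k\mathcal H(\pi_k).$$

We have $0\le R\le\log|\mathcal A(s)|$. Let $V^*$ be the optimal discounted value of this reward.

The iteration of Anonymous (2027, Algorithm 1) starts from $V^{(0)}=0$ and from strictly positive components and weights. Put $Q^{(n)}(a)=\sum_{s'}p(s'|s,a)V^{(n)}(s')$, and let $\mu^{(n)}$ be the distribution proportional to $e^{\gamma Q^{(n)}}$. The updates can be written as

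$$V^{(n+1)}=R^{(n)}+\gamma\sum_a\pi_m^{(n)}(a)Q^{(n)}(a),\tag{1}$$

$$\pi_k^{(n+1)}(a)=\left(\frac{r_k^{(n)}(a)\,\mu^{(n)}(a)}{\|r_k^{(n)}\mu^{(n)}\|_\beta}\right)^{\beta},\qquad w_k^{(n+1)}=\frac{\|r_k^{(n)}\mu^{(n)}\|_\beta}{Z^{(n)}},\tag{2}$$

where the norm is over actions and $Z^{(n)}=\sum_k\|r_k^{(n)}\mu^{(n)}\|_\beta$.

Our benchmark is the value $V_{\rm MOP}$ of the maximum occupancy principle (Ramírez-Ruiz et al., 2024). It is the fixed point of the monotone contraction

$$(\mathcal TV)(s)=\log\sum_a\exp\Big(\gamma\sum_{s'}p(s'|s,a)V(s')\Big).$$

Induction on Eq. 1 and the bound $R\le\mathcal H(\pi_m)$ give $V^{(n)}\le V^*\le V_{\rm MOP}$. We use two results of Anonymous (2027, Theorems 1 and 2). First, $V^*=V_{\rm MOP}$ when every state has at least as many components as actions. Second, $V^{(n)}$ is nondecreasing in $n$, so it has a limit $V^{(\infty)}$.

**Theorem 1.** *In every finite MDP, for every $K$ and every positive initialization, $V^{(2n)}\ge(1-\alpha)\mathcal T^n0$ for all $n$. Hence*

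$$V^{(\infty)}\ge(1-\alpha)V_{\rm MOP}\ge(1-\alpha)V^*.$$

*Proof.* See Appendix Sec. A.2.

With one component the reward is $(1-\alpha)\mathcal H(\pi_m)$, so the optimal value is exactly $(1-\alpha)V_{\rm MOP}$. Theorem 1 therefore says only that additional components do no harm. We next show that they may bring almost no benefit.

## 3 Token Collapse from Random Initialization

A *uniformly random initialization* draws every component and every weight vector independently and uniformly from its simplex. Equivalently, $\pi_k^{(0)}(a)\propto E_{ka}$, with independent standard exponential variables $E_{ka}$. Probabilities under this law are fractions of the volume of all admissible initializations.

Our environments have a start state $h$, the *hub*, with $N$ actions of two kinds.

- Each of $J$ *lure* actions enters a chain of $\ell$ *rooms*. All actions in a room lead to the next room, and the last room leads to a terminal state.
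- Each of the $N-J$ *safe* actions enters a *corridor* of $T$ states with one action each. The corridor leads back to the hub.

A far-sighted agent cycles through the corridor and collects about $\log N$ at each visit to the hub. During the first $T$ iterations, however, the corridor has value zero and the rooms do not. The relevant corridor length is

$$T(N)=\lceil 2\log_\beta\log N\rceil.$$

### 3.1 Construction and results

The mechanism is easiest to see with a single lure and one very large room.

**Proposition 1.** *Fix $N,K\ge2$, $\gamma\in(0,1)$ and a positive initialization at the hub. Let action $1$ be the only lure, leading to one room with $D$ actions, and let the corridor have length $T(D)$. Call component $k$ a winner if it maximizes $\pi_k^{(0)}(a)/\pi_k^{(0)}(1)$ for some safe action $a$. For all sufficiently large $D$, every other component at the hub converges to the point mass on the lure. Under uniformly random initialization, the expected number of winners is at most*

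$$1+K(N^{1/K}-1)(1+\log N).$$

*Proof.* See Appendix Sec. A.4.

For $K=N=1000$, this bound is below $56$. The few components that start with the least mass on the lure divide all the safe actions among themselves.

Proposition 1 lets the room have far more actions than there are components. If instead all states have at most $N$ actions, the lure's advantage after $n$ iterations is at most $n\log N$. Meanwhile, some component starts with a log-preference of order $\log K$ against the lure, and sharpening multiplies it by $\beta^n$. We overcome this with several lures. No component has a large initial aversion to all of them, which leaves time for their advantage to build up. This gives our main result.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are constants $c,C,N_0>0$ with the following property. Let $N\ge N_0$ and $1\le b\le c\log\log N$. There is a deterministic MDP of the form above, with at most $C\log\log N$ states, at most $N$ actions per state and $J\le\min\{e^{Cb},\sqrt{\log N}\}$ lures, such that the following holds whenever*

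$$K\le N^b\qquad\text{and}\qquad 0<1-\gamma\le\frac{c}{(\log\log N)^2}.$$

*With probability at least $1-5N^{-b}$ over a uniformly random initialization:*

1. *All but at most $(\log N)^{6J}$ components satisfy $\pi_k^{(n)}(a|h)\to0$ for every safe action $a$.*
2. *The limiting value obeys $V^{(\infty)}(h)\le\big(1-\alpha+(\log N)^{-1/3}\big)V_{\rm MOP}(h)$.*

*Proof.* See Appendix Sec. A.3.

For $K\ge N$ we have $V^*=V_{\rm MOP}$, so Theorems 1 and 2 identify the worst-case ratio $V^{(\infty)}/V^*$ as exactly $1-\alpha$. For fixed $b$, the number of lures is bounded and only polylogarithmically many components escape them. Over the whole range of $b$, at most $N^{o(1)}$ escape.

## 4 Consequences and Remedies

**Does collapse matter downstream?** Suppose that each component is deployed through one of its modes. On the event of Theorem 2, after sufficiently many iterations, the bank can play at most $(\log N)^{6J}$ safe actions at the hub. For any other safe action $a$, consider the task that pays only for playing $a$ at the hub. Every controller over the bank earns zero on this task, whereas the optimal bank with one token per action solves it.

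**Do restarts help?** Polynomially many do not. By a union bound, $N^{b/2}$ independent runs all collapse with probability at least $1-5N^{-b/2}$.

**Does any number of random components suffice?** Yes, and it is not much larger than the number that Theorem 2 rules out.

**Theorem 3.** *For every $\alpha\in(0,1)$ there are $C,N_0$ such that the following holds for $N\ge N_0$ and $K\ge N^{C(\log\log N)^2}$. Fix a finite state space with at most $N$ actions per state. With probability at least $1-|\mathcal S|\exp(-K^{1/20})$, a uniformly random initialization gives $V^{(\infty)}=V^*$ simultaneously for all transition kernels and all $\gamma\in[0,1)$.*

*Proof.* See Appendix Sec. A.5.

**Can a better initialization replace the spare components?** It is enough to tilt each component toward its own action, by an arbitrarily small amount. Here the number of components may depend on the state, as the original framework allows.

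**Theorem 4.** *Give each state one component per action, and index the components by actions. For any $\eta>0$, start from $\pi_k^{(0)}(a)\propto e^{\eta\mathbf 1\{a=k\}}$ and any positive weights. Then $V^{(\infty)}=V^*=V_{\rm MOP}$ in every finite MDP, for all $\alpha\in(0,1)$ and $\gamma\in[0,1)$.*

*Proof.* See Appendix Sec. A.5.

## 5 Discussion and Conclusion

We have determined the worst-case approximation ratio of maxi-mix-mini-com policy iteration. Monotone improvement and finite-time separation are compatible with a limit that is asymptotically no better than one component. This can happen from almost all initializations, with any polynomial number of components, on instances whose optimum is easy to compute. When one component per action is affordable, Theorem 4 removes the problem without changing the updates.

**Limitations:** Theorems 2 and 3 are asymptotic and have large constants. They place the exponent of the required number of components between $c\log\log N$ and $C(\log\log N)^2$, and we do not close this gap. They do not cover other random schemes, such as Gaussian logits. Our environments are designed to be hard, and we make no claim about the continuous-control algorithm or the experiments of Anonymous (2027).

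## A Appendix

### A.1 Related Work

**Mixture Policies and Skill Discovery:** The closest work is Anonymous (2027). Its Lemma 1 underlies our Eq. 4, and its proof of monotonicity contains the variational inequality behind our Lemma 1(d). We add bounds on the dynamics that do not depend on $K$, and use them to analyze the limit. He et al. (2026) compare the best stationary points of mixture policies with those of their base policies. Eysenbach et al. (2022) and Ji et al. (2026) describe global optima of mutual-information skill objectives. Our question is which solution an algorithm actually reaches.

**Alternating Optimization:** The classical Blahut–Arimoto iterations converge to global optima. For Gaussian mixtures, Jin et al. (2016) show that randomly initialized EM can fail with high probability when it has the correct number of components. Theorem 2 is in the same spirit, but survives any polynomial excess of components. Bruno & Vaccaro (2026) prove NP-hardness for related information objectives. Our obstruction is not computational, since for $K\ge N$ iterating $\mathcal T$ finds the optimum.

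**Techniques:** Chains that delay value information are a standard source of lower bounds in reinforcement learning; see, for example, Li et al. (2023). The row and column potentials below are familiar from Sinkhorn scaling, where cooling too quickly is also known to prevent optimality (Chizat, 2024). Our probabilistic tools are the Hoeffding and Chernoff bounds and standard discretization arguments.

### A.2 Dynamics of the Iteration

**Lemma 1 (One Step).** *Fix a state. Write quantities at iteration $n$ without superscripts and those at iteration $n+1$ with primes. Let $\zeta_a=\sum_kr_k(a)\pi'_k(a)^\alpha$. Then:*

*(a) $r'_k(a)=r_k(a)\pi'_k(a)^\alpha/\zeta_a$, and $\mu(a)^\beta\le\zeta_a\le1$.*

*(b) $\pi'_m(a)\ge\mu(a)^\beta$.*

*(c) $\|\mu\|_\beta\le Z=\sum_a\mu(a)\zeta_a\le1$.*

*(d) $V^{(n+2)}\ge\mathcal TV^{(n)}+\log Z$.*

*Proof.* Eq. 2 gives

$$w'_k\,\pi'_k(a)^{1-\alpha}=r_k(a)\mu(a)/Z.\tag{3}$$

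Multiplying by $\pi'_k(a)^\alpha$ and summing over $k$ yields $\pi'_m(a)=\mu(a)\zeta_a/Z$. The identities in (a) and (c) follow. Clearly $\zeta_a\le1$, so $Z\le1$. Since $\sum_kr_k\mu=\mu$, the triangle inequality gives $Z\ge\|\mu\|_\beta$.

Summing Eq. 3 over $k$ and applying Jensen's inequality gives $\pi'_m(a)\ge(\mu(a)/Z)^\beta$. This proves (b). It also gives $\zeta_a\ge(\mu(a)/Z)^{\beta-1}\ge\mu(a)^\beta$.

Finally,

$$R'=\sum_{k,a}w'_k\pi'_k(a)\log\frac{r'_k(a)}{w'_k\pi'_k(a)^{1-\alpha}}.$$

Replacing $r'$ by $r$ subtracts an average of Kullback–Leibler divergences. By Eq. 3,

$$R'\ge\sum_a\pi'_m(a)\log\frac Z{\mu(a)}=\log Z+\mathcal TV^{(n)}-\gamma\sum_a\pi'_m(a)Q^{(n)}(a).$$

Eq. 1 and $Q^{(n+1)}\ge Q^{(n)}$ now give (d). □

**Proof of Theorem 1.** By (c) and (d),

$$\beta V^{(n+2)}\ge\beta\,\mathcal TV^{(n)}+\beta\log\|\mu^{(n)}\|_\beta=\mathcal T(\beta V^{(n)}).$$

Induction gives $\beta V^{(2n)}\ge\mathcal T^n0$, and the right side tends to $V_{\rm MOP}$. □

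The next lemma shows how early the components' preferences are decided.

**Lemma 2 (Freezing).** *Suppose every state has at most $N$ actions, with $N\ge3$. At a given state, write $\pi_k^{(0)}(a)\propto e^{g_{ka}}$. There are action offsets $\theta_a^{(n)}$, with $\theta^{(0)}=0$, and normalizers $f_k^{(n)}$ such that*

$$\pi_k^{(n)}(a)=\exp\!\big(\beta^n(g_{ka}+\theta_a^{(n)}-f_k^{(n)})\big).\tag{4}$$

*The offsets converge to a finite limit $\theta$, and*

$$\sup_{n\ge T(N)}\|\theta^{(n)}-\theta\|_\infty=O\!\left(\frac{\log\log N}{\log N}\right),$$

*where the constant depends only on $\alpha$.*

*Proof.* By Eq. 2, $\pi_k^{(n+1)}$ is proportional to $(\pi_k^{(n)}\mu^{(n)}/\pi_m^{(n)})^\beta$. Thus Eq. 4 holds with

$$\theta_a^{(n+1)}=\theta_a^{(n)}+\beta^{-n}\log\frac{\mu^{(n)}(a)}{\pi_m^{(n)}(a)}.$$

Eq. 1 gives $0\le Q^{(n)}\le n\log N$. Together with Lemma 1(b), this implies

$$\mu^{(n)}(a)\ge N^{-(n+1)}\quad(n\ge0),\qquad \pi_m^{(n)}(a)\ge N^{-\beta n}\quad(n\ge1).\tag{5}$$

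For $n\ge1$, the increment of each offset is therefore at most $(n+1)\beta^{1-n}\log N$ in absolute value. Sum these bounds and use $\beta^{T(N)}\ge\log^2N$. □

### A.3 Collapse with Many Components

Here we prove Theorem 2. Give each room $N$ actions, and set

$$\Lambda=b\log N,\qquad \ell=\lceil14\beta b\rceil,\qquad J=\lceil(6\ell+5)\beta^{2\ell}\rceil,\qquad T=T(N),\qquad\delta=\Lambda/J.$$

Then $K,N\le e^\Lambda$, and $2\le J\le e^{Cb}$ for a suitable $C$. Choose $c$ small enough that the hypotheses imply

$$J\le\sqrt{\log N},\qquad 1-\gamma\le\frac{1-\alpha}{(T+1)^2}.$$

It follows that $2\ell\le T$, so the MDP has $O(\log\log N)$ states. It also follows that $\delta\ge\sqrt\Lambda$ and

$$\gamma^\ell\ge\tfrac12,\qquad 1-\gamma^{T+1}\le\frac{1-\alpha}{\ell+1}.\tag{6}$$

All estimates below hold for sufficiently large $N$, uniformly in $b$.

We show that at most $\Lambda^{3J}\le(\log N)^{6J}$ components escape the lures. This is trivial if $K\le\Lambda^{3J}$, so until Step 4 we assume $K>\Lambda^{3J}$. Only the randomness at the hub is used. We write $g_{ka}=\log E_{ka}$.

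**The typical initialization.** For $y\in(0,\infty)^J$, define

$$B(y)=\{k:E_{kj}\le y_j\text{ for every lure }j\},\qquad P(y)=\prod_j(1-e^{-y_j}).$$

Each component belongs to $B(y)$ independently with probability $P(y)$. Concavity of each factor gives $P(\lambda y)\le\lambda^JP(y)$ for $\lambda\ge1$. Call $y$ a *grid point* if its coordinates are powers of two in $[1/(2K),6\Lambda]$ and

$$(\Lambda/2)^J\le KP(y)\le\Lambda^J.$$

There are at most $(3\Lambda)^J$ grid points. We use five properties.

- **(G1)** Every $E_{ka}$ is at most $3\Lambda$.
- **(G2)** Every weight satisfies $e^{-3\Lambda}\le w_k^{(0)}\le4\Lambda/K$.
- **(G3)** Every component $k$ has a lure $j$ with $g_{kj}\ge-2\delta$.
- **(G4)** For every $k$, at least half of the safe actions have $E_{ka}\ge1/4$. For every $a$, the components with $E_{ka}\ge1/4$ have total initial weight at least $1/2$.
- **(G5)** For every grid point $y$, we have $|B(48\Lambda y)|\le\Lambda^{3J}$, and for every safe $a$ some $k\in B(y)$ has $E_{ka}\ge1/4$.

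Property (G1) fails with probability at most $KNe^{-3\Lambda}\le e^{-\Lambda}$. Since $\Pr(w_k^{(0)}>x)=(1-x)^{K-1}$, property (G2) fails with probability at most $K^2e^{-3\Lambda}+Ke^{-2\Lambda}\le2e^{-\Lambda}$. Property (G3) fails with probability at most $Ke^{-2\delta J}\le e^{-\Lambda}$.

We have $\Pr(E_{ka}\ge1/4)\ge3/4$. Conditional on weights satisfying (G2), Hoeffding's inequality bounds the failure probability of (G4) by

$$Ke^{-(N-J)/8}+Ne^{-K/(32\Lambda)}=o(e^{-\Lambda}).$$

For a grid point $y$, the binomial variable $|B(48\Lambda y)|$ has mean at most $(48\Lambda^2)^J\le\Lambda^{3J}/6$. The safe entries are independent of $B(y)$. By Chernoff's bound, (G5) therefore fails with probability at most

$$(3\Lambda)^J\Big(2^{-\Lambda^{3J}}+Ne^{-\frac34(\Lambda/2)^J}\Big)=o(e^{-\Lambda}).$$

Thus all five properties hold with probability at least $1-5N^{-b}$. The remainder of the proof is deterministic.

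**Step 1: every component retains some responsibility for a lure.** Iterating Lemma 1(a) shows that, as a function of $k$,

$$r_k^{(n)}(a)\propto w_k^{(0)}\pi_k^{(0)}(a)\prod_{i=1}^n\pi_k^{(i)}(a)^\alpha.$$

Since $1+\alpha\sum_{i=1}^n\beta^i=\beta^n$, substituting Eq. 4 gives

$$r_k^{(n)}(a)=w_k^{(0)}\exp\!\big(\beta^n(g_{ka}-u_k^{(n)}-v_a^{(n)})\big),\tag{7}$$

where

$$u_k^{(n)}=\beta^{-n}\Big(f_k^{(0)}+\alpha\sum_{i=1}^n\beta^if_k^{(i)}\Big),\qquad v_a^{(n)}=\beta^{-n}\log\sum_kw_k^{(0)}e^{\beta^n(g_{ka}-u_k^{(n)})}.$$

In particular, $u^{(n)}$ is a convex combination of $f^{(0)},\dots,f^{(n)}$.

Write $\operatorname{osc}$ for the maximum of a vector minus its minimum. Let $\omega_n$ be the larger of the oscillations of $\theta^{(n)}$ within the lure class and within the safe class. Thus $\omega_0=0$.

Substituting Eq. 7 into Eq. 2 shows that $\theta_a^{(n+1)}$ equals $-v_a^{(n)}+\beta^{-n}\log\mu^{(n)}(a)$, up to a constant independent of $a$. The distribution $\mu^{(n)}$ is constant on each class. By (G1) and (G4),

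$$-\log8-\max_ku_k^{(n)}\le v_a^{(n)}\le\log(3\Lambda)-\min_ku_k^{(n)}.\tag{8}$$

Consequently,

$$\omega_{n+1}\le\operatorname{osc}u^{(n)}+\log(24\Lambda)\le\operatorname{osc}u^{(n)}+\delta/2.\tag{9}$$

Next let $\bar f=\beta^{-n}\log\sum_ae^{\beta^n\theta_a^{(n)}}$. Property (G1) gives $f_k^{(n)}\le\bar f+\log(3\Lambda)$. One of the two classes contributes at least half of the sum defining $\bar f$. By (G3) or (G4), at least a fraction $1/J$ of the actions in that class have $g_{ka}\ge-2\delta$. Keeping only these actions in the sum that defines $f_k^{(n)}$ gives

$$f_k^{(n)}\ge\bar f-\omega_n-2\delta-\log(2J).$$

Hence

$$\operatorname{osc}f^{(n)}\le\omega_n+2\delta+\log(6J\Lambda)\le\omega_n+5\delta/2.\tag{10}$$

Induction on Eqs. 9 and 10 yields $\omega_n\le3n\delta$ and $\operatorname{osc}u^{(n)}\le(3n+5/2)\delta$.

Let $\rho_k^{(n)}$ be the maximum of $r_k^{(n)}(j)$ over lures $j$. Eqs. 7 and 8, with (G2) and (G3), give

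$$\rho_k^{(n)}\ge e^{-3\Lambda}\exp\!\big(-(3n+5)\beta^n\delta\big).$$

By the choice of $J$, we conclude that $\rho_k^{(2\ell)}\ge e^{-4\Lambda}$ for every $k$.

**Step 2: the lures capture every mode.** For $n\le T$, the value of the first corridor state is still zero. For $n\ge2\ell$, monotonicity and Theorem 1, applied at the first room, show that every lure $j$ has

$$\gamma Q^{(n)}(j)\ge(1-\alpha)\gamma^\ell\ell\log N\ge7\Lambda.$$

Suppose that $2\ell\le n\le T$ and $\rho_k^{(n)}\ge e^{-5\Lambda}$. Let $j$ be a lure attaining $\rho_k^{(n)}$. For every safe action $a$, Eq. 2 gives

$$\frac{\pi_k^{(n+1)}(a)}{\pi_k^{(n+1)}(j)}\le\big(e^{5\Lambda-7\Lambda}\big)^\beta\le N^{-2}.$$

Thus $j$ is a mode of $\pi_k^{(n+1)}$ and has probability at least $1/(J+1)$. Lemma 1(a) then gives $\rho_k^{(n+1)}\ge\rho_k^{(n)}/(J+1)$.

Since $T\log(J+1)\le\Lambda$, Step 1 and induction show that the supposition holds throughout $2\ell\le n\le T$. Every component therefore has a lure as a mode at iteration $T+1$.

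**Step 3: few components escape.** Let $\theta$ be the limit in Lemma 2, and put

$$M_k=\max_{j\text{ lure}}(g_{kj}+\theta_j).$$

Step 2 and Lemma 2 imply

$$g_{ka}+\theta_a\le M_k+\log2\qquad\text{for all }k\text{ and all safe }a.\tag{11}$$

Let $W$ be the set of components with $g_{ka}+\theta_a\ge M_k$ for some safe $a$. By Eq. 4, every component outside $W$ gives vanishing probability to all safe actions. It remains to bound $|W|$.

Choose a real $x$ such that the vector $y_j=e^{x-\theta_j}$ satisfies $KP(y)=\Lambda^J$. Then $B(y)=\{k:M_k\le x\}$, and each $y_j\ge P(y)\ge1/K$. Round $\min\{y_j,6\Lambda\}$ down to a power of two, and call the result $y'_j$. Each factor of $P$ decreases by a factor of at most two, so $y'$ is a grid point. Using (G1) for the truncated coordinates, we also have

$$B(y')\subseteq B(y),\qquad B(24\Lambda y)\subseteq B(48\Lambda y').$$

Property (G5) holds for all grid points at once, so it applies although $y'$ depends on the run.

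Fix a safe action $a$. By (G5), some component has $M_k\le x$ and $g_{ka}\ge-\log4$. Eq. 11 then gives $\theta_a\le x+\log8$. By (G1), every $k\in W$ therefore satisfies $M_k\le x+\log(24\Lambda)$. Hence $W\subseteq B(48\Lambda y')$ and $|W|\le\Lambda^{3J}$. This proves part 1.

**Step 4: the limiting value.** If $K\le\Lambda^{3J}$, let $W$ contain all components. At iteration $n$, draw a component $X$ and an action $A$ from the mixture at the hub. Define a label $Y$ as follows:

- If $X\in W$, it records $X$.
- If $X\notin W$ and $A$ is a lure, it records $A$.
- Otherwise it takes a special value, whose probability tends to zero as $n\to\infty$.

Given any non-special value of $Y$, either $X$ or $A$ is determined. Therefore

$$I(A;X)\le\mathcal H(Y)+I(A;X\mid Y)\le\log(\Lambda^{3J}+J+1)+o(1)\qquad(n\to\infty).$$

Since $R=(1-\alpha)\mathcal H(A)+\alpha I(A;X)$, we obtain

$$\limsup_nR^{(n)}(h)\le\bar R:=(1-\alpha)\log N+\log(\Lambda^{3J}+J+1).$$

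The first room has value at most $\ell\log N$, and the corridor pays nothing. Eq. 1 thus gives

$$V^{(\infty)}(h)\le\bar R+\max\{\ell\log N,\ \gamma^{T+1}V^{(\infty)}(h)\}.$$

In either case $V^{(\infty)}(h)\le\bar R/(1-\gamma^{T+1})$. For the first case, use $\bar R+\ell\log N\le(\ell+1)\bar R/(1-\alpha)$ and Eq. 6.

Playing uniformly among the safe actions shows that $V_{\rm MOP}(h)\ge\log(N-J)/(1-\gamma^{T+1})$. Hence

$$\frac{V^{(\infty)}(h)}{V_{\rm MOP}(h)}\le\frac{\bar R}{\log(N-J)}\le1-\alpha+O\!\left(\frac{\log\log N}{\sqrt{\log N}}\right),$$

which proves part 2. □

### A.4 Collapse with a Single Lure

**Proof of Proposition 1.** Because $Q^{(0)}=0$, the responsibilities $r^{(1)}$ at the hub do not depend on $D$. The lure is a most likely action under $\mu^{(1)}$, so $\pi_k^{(2)}(1)\ge r_k^{(1)}(1)^\beta/N$. By Lemma 1(a), all $r_k^{(2)}(1)$ exceed some $\rho>0$ that is independent of $D$.

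For $2\le n\le T(D)$, Theorem 1 gives $\mu^{(n)}(a)/\mu^{(n)}(1)\le D^{-\gamma(1-\alpha)}$ for every safe $a$. The quantity $2^{T(D)}$ is polylogarithmic in $D$. For large $D$, induction with Eq. 2 and Lemma 1(a) therefore gives

$$r_k^{(n)}(1)\ge\rho\,2^{-n},\qquad\pi_k^{(n+1)}(1)\ge\tfrac12\qquad(2\le n\le T(D)).$$

Apply Lemma 2 with $D$ in place of $N$. For each safe $a$,

$$\max_l(g_{la}-g_{l1})\le\theta_1-\theta_a+o(1)\qquad(D\to\infty).$$

A non-winner $k$ falls short of each maximum on the left by a fixed positive amount. For large $D$, it thus has $g_{ka}+\theta_a<g_{k1}+\theta_1$ for all safe $a$. By Eq. 4, it converges to the lure.

To count winners, note that $\Pr(E_{ka}/E_{k1}<x)=x/(1+x)$, and take $x=1/(N^{1/K}-1)$. For a given safe action, all $K$ ratios are below $x$ with probability $1/N$. Maximizers are almost surely unique, so such actions contribute at most one winner in expectation. Every other winner has $E_{k1}\le\max_{a\ne1}E_{ka}/x$. For a given $k$, this has probability at most

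$$\mathbb E\big[\max_{a\ne1}E_{ka}\big]/x\le(1+\log N)/x.$$

Summing over $k$ completes the proof. □

### A.5 Convergence to the Global Optimum

Both remaining theorems use the same criterion.

**Lemma 3.** *If $Z^{(n)}\to1$ at every state, then $V^{(\infty)}=V^*=V_{\rm MOP}$.*

*Proof.* Lemma 1(d) gives $V^{(\infty)}\ge\mathcal TV^{(\infty)}$. Iterating $\mathcal T$ gives $V^{(\infty)}\ge V_{\rm MOP}$, and $V^{(\infty)}\le V^*\le V_{\rm MOP}$ always holds. □

A state with one action has $Z^{(n)}=1$, so we consider only states with at least two.

**Proof of Theorem 3.** Let $T=T(N)$, and choose $C$ so that $K\ge(4N^{1+\beta T^2})^{40}$. Fix a state. For an action $a$ and a positive vector $y=(y_j)_{j\ne a}$, consider the event

$$E_{kj}\le y_jE_{ka}\qquad\text{for all }j\ne a.$$

Let $q_a(y)$ be its probability, and let $\hat q_a(y)$ be the fraction of components for which it holds. Put $U=\max_{j\ne a}E_{kj}/y_j$. Jensen's inequality gives

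$$q_a(y/2)=\mathbb Ee^{-2U}\ge(\mathbb Ee^{-U})^2=q_a(y)^2.\tag{12}$$

We claim that, with probability at least $1-\exp(-K^{1/20})$,

$$\max_{k,a}r_k^{(0)}(a)\le2NK^{-9/10},\qquad\sup_{a,y}|\hat q_a(y)-q_a(y)|\le2K^{-1/3}.\tag{13}$$

All initial weights are at most $K^{-9/10}$, except with probability at most $Ke^{-K^{1/10}/2}$. Given such weights, Hoeffding's inequality gives $\pi_m^{(0)}(a)\ge1/(2N)$ for all $a$, except with probability at most $Ne^{-K^{9/10}/(2N^2)}$. These two events imply the first bound.

For the second bound, restrict each $y_j$ to the $i/K$ quantiles of $E_{kj}/E_{ka}$, for $0\le i\le K$, including $0$ and $\infty$. On this grid the error is at most $K^{-1/3}$, except with probability at most $2N(K+1)^Ne^{-2K^{1/3}}$. Every $y$ lies between two grid vectors whose probabilities differ by at most $N/K$. Since $N\le K^{1/40}$, the claim follows.

The event in Eq. 13 depends only on the initialization. Assume it holds, and fix any transition kernel, discount and action $a$. Lemma 1(a) and Eq. 5 give

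$$r_k^{(T)}(a)\le r_k^{(0)}(a)\prod_{n<T}\mu^{(n)}(a)^{-\beta}\le2N^{1+\beta T^2}K^{-9/10}\le\tfrac12K^{-7/8}.$$

The components with $\pi_k^{(T)}(a)<\pi_m^{(T)}(a)/2$ carry at most half of the responsibility for $a$. Hence at least $K^{7/8}$ components satisfy

$$\pi_k^{(T)}(a)\ge\tfrac12\pi_m^{(T)}(a)\ge\tfrac12N^{-\beta T}.$$

By Eq. 4 and Lemma 2, for large $N$ each of them has

$$g_{kj}+\theta_j-g_{ka}-\theta_a\le\beta^{-T}\log(2N^{\beta T})+2\|\theta^{(T)}-\theta\|_\infty\le\tfrac13\qquad(j\ne a).$$

Thus $\hat q_a(y)\ge K^{-1/8}$ for $y_j=e^{\theta_a-\theta_j+1/3}$. Eqs. 12 and 13 now give

$$\hat q_a(y/2)\ge\tfrac14K^{-1/4}-2K^{-1/3}>0.$$

Since $1/3<\log2$, some component $k$ has $g_{ka}+\theta_a>g_{kj}+\theta_j$ for all $j\ne a$. For this component, Eq. 4 shows that $\sum_n(1-\pi_k^{(n)}(a))<\infty$. Lemma 1(a) and $r_k^{(n)}(a)\le1$ then imply

$$\prod_{i<n}\zeta_a^{(i)}\ge r_k^{(0)}(a)\prod_{i=1}^\infty\pi_k^{(i)}(a)^\alpha>0\qquad\text{for all }n.$$

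Each factor on the left is at most one, so $\zeta_a^{(n)}\to1$. This holds for every action, and Lemma 1(c) gives $Z^{(n)}\to1$. A union bound over states and Lemma 3 complete the proof. □

**Proof of Theorem 4.** Fix a state and $k\ne a$. By Eq. 4, for all $n$ and all $j\ne a$,

$$\frac{\pi_a^{(n)}(j)}{\pi_a^{(n)}(a)}\le e^{-\eta}\,\frac{\pi_k^{(n)}(j)}{\pi_k^{(n)}(a)}.$$

Summing over $j\ne a$ and rearranging gives

$$\frac{\pi_k^{(n)}(a)}{\pi_a^{(n)}(a)}\le1-(1-e^{-\eta})\big(1-\pi_k^{(n)}(a)\big).\tag{14}$$

In particular, $\pi_a^{(n)}(a)\ge\pi_m^{(n)}(a)$ for every action $a$.

The values are bounded by $\log N/(1-\gamma)$. By Lemma 1(b), there is therefore a $\kappa>0$ with $\pi_m^{(n)}(a)\ge\kappa$ for all $a$ and all $n\ge1$. Hence $1-\pi_k^{(n)}(a)\ge\pi_k^{(n)}(k)\ge\kappa$, and the ratio in Eq. 14 is at most $1-(1-e^{-\eta})\kappa<1$.

Lemma 1(a) now shows that $r_k^{(n)}(a)/r_a^{(n)}(a)\to0$, so $r_a^{(n)}(a)\to1$. Finally,

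$$1\ge Z^{(n)}\ge\sum_ar_a^{(n)}(a)\,\mu^{(n)}(a)\longrightarrow1,$$

and Lemma 3 applies. □
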